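\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{mydef}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{mylemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Lower bounds and near-optimal shift selection for computing the final state of a discrete-time system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many shifted linear solves are needed to compute, with a guaranteed error, the final state of a single-input discrete-time system on a horizon $\tau$. The problem includes $A^\tau b$ and, more generally, $f(A)b$ for every polynomial of degree at most $\tau$. The first part shows that the final state cannot be certified without resolving the whole trajectory. For every contraction $A$ of order at least $(\tau+3)^2$, a deterministic method whose error bound $\eps$ is valid for all contractions needs at least as many solves as the dimension of the smallest subspace within $(3+\frac12\ln\tau)\eps$ of every state of the trajectory. The second part constructs adaptive methods that come close to this bound on every instance. Given only a bound $\kappa$ on the first $\tau$ powers of $A$, they compute $A^\tau b$ with $3r$ solves and $f(A)b$ with $O(r\log(r+1))$ solves. Here $r$ is the numerical rank of the trajectory at a tolerance smaller than $\eps$ by a fixed power of $2\kappa\tau$. For powers of contractions, the loss in the tolerance drops to $O(\sqrt{\log\tau})$ if the number of solves may grow by a polylogarithmic factor, and no constant factor suffices for this. All results are in exact arithmetic.
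\end{abstract}

\section{Introduction}

We consider linear time-invariant discrete-time systems with one input,
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+bu(t),\qquad x(0)=0,
\end{equation}
where $A\in\C^{n\times n}$, $b\in\C^n$ and $u(t)\in\C$. For a horizon $\tau\ge2$, the \emph{trajectory} and the \emph{final state} are
\[
X=[x(1),\dots,x(\tau)],\qquad x(\tau+1)=f(A)b,\quad\text{where } f(z)=\sum_{t=0}^{\tau}u(t)z^{\tau-t}.
\]
Every polynomial of degree at most $\tau$ occurs in this way. For the impulse $u=(1,0,\dots,0)$, the final state is $F=A^\tau b$, and $P_\tau=XX^*$ is the time-limited Gramian of \cite{GJ}. It satisfies the Stein equation
\begin{equation}\label{eq:stein}
AP_\tau A^*-P_\tau+bb^*=FF^*.
\end{equation}

Running \eqref{eq:sys} takes $\tau$ products with $A$. Rational Krylov and alternating direction implicit (ADI) methods try to replace them by a few solves with shifted matrices. Pontes Duff and K\"urschner \cite{PK} developed such methods for time-limited balanced truncation. They point out that standard solvers apply to \eqref{eq:stein} only after $F$ has been found, and they approximate $F$ and $P_\tau$ together. Most of their subspaces are much larger than the numerical rank of $P_\tau$, and they leave a better choice of shifts as an open problem. This raises two questions. Can the single vector $F$ be obtained more cheaply than the Gramian? Can the shifts be chosen so that the work matches the rank?

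Error bounds based on the numerical range \cite{BR} do not see the particular vector $b$, so they cannot answer these questions. Adaptive shift rules are available for evolution problems, matrix equations and Cauchy--Stieltjes functions \cite{DLZ,DS,GK}; see \cite[Section~6.3.2]{Survey} for a recent account. Near-optimality results such as \cite{CP} compare an approximation with the best one in the same Krylov space, and lower bounds such as \cite{Nem,DEM} concern worst-case matrices. We compare instead with every method that gives a guaranteed error, on the same data $A,b,u$. This is instance optimality in the sense of \cite{FLN}, which was studied for certified optimization in \cite{BCG}. We know of no earlier result of this kind for matrix powers.

Norms are Euclidean or spectral, and $\sigma_j$ denotes the $j$th singular value. We measure the trajectory by
\[
d(\delta)=\min\{\dim V:\ \dist(x(t),V)\le\delta\text{ for }1\le t\le\tau\},\qquad
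r(\delta)=\#\{j:\ \sigma_j(X)>\delta\}.
\]
These satisfy $r(\sqrt\tau\,\delta)\le d(\delta)\le r(\delta)$. Let $q_1(\eps)$ be the least number of solves with which a deterministic method can guarantee the final state of the given system to accuracy $\eps$, when it may rely only on $\|A\|\le1$.

Our contribution has two parts: lower bounds for $q_1$ that hold on each instance, and methods that nearly attain them. For $A^\tau b$ with $\|A\|\le1$, $\|b\|=1$, $n\ge(\tau+3)^2$ and $0<\eps\le\frac12$, they give
\begin{equation}\label{eq:main}
d\bigl((3+\tfrac12\ln\tau)\eps\bigr)\ \le\ q_1(\eps)\ \le\
\min\Bigl\{3\,r\Bigl(\frac{\eps}{(2\tau)^8}\Bigr),\ C\,d\Bigl(\frac{c\,\eps}{\sqrt{\ln\tau}}\Bigr)\ln^4\frac\tau\eps\Bigr\}
\end{equation}
with absolute constants $c,C>0$. Up to these factors, the cost of reaching the end of the trajectory is therefore its dimension. The methods behind the upper bounds need neither spectral information nor the value of $r$ or $d$, and they work for every $n$. The lower bound holds for every input. The first upper bound extends to every input with $O(r\log(r+1))$ solves. Both have versions for matrices that are not contractions, including unstable ones, with a loss in the tolerance that is polynomial in $\tau$ and in a bound on $\|A^t\|$, $t\le\tau$.

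Section~\ref{sec:prelim} defines the model of computation and collects some identities. Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:comp} presents and analyzes the two methods. Section~\ref{sec:trade} shows that no method combines the advantages of the two upper bounds in \eqref{eq:main}. Conclusions follow in Section~\ref{sec:concl}.

\section{Preliminary results}\label{sec:prelim}

\subsection{Queries and certified methods}

For $\kappa\ge1$ let $\cM(\kappa)=\{A\in\C^{n\times n}:\|A^t\|\le\kappa\text{ for }0\le t\le\tau\}$. Thus $\cM(1)$ is the set of contractions, and every matrix belongs to some $\cM(\kappa)$.

\begin{mydef}{\bf (certified method)}
A \emph{query} specifies $(\alpha,\beta)\in\C^2\setminus\{0\}$ and $y\in\C^n$. It returns $v=(\alpha I+\beta A)^{-1}y$ and $Av$, or, if requested, the same with $A^*$ in place of $A$. A \emph{method} is a deterministic procedure that knows $b,u,\tau$ and accesses $A$ through adaptively chosen queries. It breaks down if it meets a singular system. It is \emph{$\eps$-certified on $\cM(\kappa)$} if, whenever it returns a vector for a matrix in $\cM(\kappa)$, this vector is within $\eps$ of the final state. For a given $A\in\cM(\kappa)$, we denote by $q_\kappa(\eps)$ the least number of queries after which such a method returns a vector.
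\end{mydef}

A query with $\beta=0$ is a matrix-vector product. Otherwise it is one shifted solve, and $Av$ follows from $v$ at no cost. Only queries are counted. The minimum defining $q_\kappa$ includes methods tailored to $A$, which may for instance have its eigenvectors built in. They must only avoid wrong answers for other matrices.

The following is the usual indistinguishability argument, cf.\ \cite{Nem}.

\begin{mylemma}\label{lem:cons}
Suppose that a method is $\eps$-certified on $\cM(1)$ and returns $\hat x$ for the contraction $A$ after $k$ queries. Then there are subspaces $V,W$ with $\dim V+\dim W\le k$ such that $\hat x$ is within $\eps$ of the final state of every contraction $A'$ with
\begin{equation}\label{eq:cons}
A'=A\text{ on }V,\qquad (A')^*=A^*\text{ on }W.
\end{equation}
\end{mylemma}
\begin{proof}
Let $V$ and $W$ be spanned by the solutions $v$ returned for $A$ and for $A^*$, respectively. The matrices $A'+s(A-A')$, $0<s\le1$, are contractions satisfying \eqref{eq:cons}. The determinants of the $k$ systems are polynomials in $s$ that do not vanish at $s=1$. For all but finitely many $s$, the method therefore receives the same answers and returns $\hat x$. Let $s\to0$.
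\end{proof}

We call a contraction satisfying \eqref{eq:cons} \emph{consistent}.

\subsection{Resolvent representation of the trajectory}\label{sec:res}

For $A\in\cM(\kappa)$ put
\[
\nu=2\kappa,\qquad N=2\kappa\tau,\qquad R=\nu^{1/\tau},\qquad T=A/R.
\]
Then $\|T^\tau\|\le\frac12$, $\sup_t\|T^t\|\le\kappa$ and $\sum_{t\ge0}\|T^t\|\le N$. Hence
\begin{equation}\label{eq:cond}
\|I-\omega T\|\le\nu,\qquad\|(I-\omega T)^{-1}\|\le N\qquad(|\omega|\le1).
\end{equation}
Let $J\in\C^{\tau\times\tau}$ have ones on the superdiagonal and zeros elsewhere. The bounds \eqref{eq:cond} also hold with $J^*$ in place of $T$. With $D=\operatorname{diag}(1,R,\dots,R^{\tau-1})$, $Y=XD^{-1}$ and the row $g=[u(0),\dots,u(\tau-1)]D^{-1}$, the recursion \eqref{eq:sys} becomes
\begin{equation}\label{eq:Y}
Y-TYJ=bg.
\end{equation}
Note that $\sigma_j(Y)\le\sigma_j(X)\le\nu\sigma_j(Y)$. Let $\Omega$ be the set of $\tau$th roots of unity, and put
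\[
p_\omega=(I-\omega T)^{-1}b\in\C^n,\qquad g_\omega=(I-\omega J^*)^{-1}g^*\in\C^\tau\qquad(\omega\in\Omega).
\]
Each $p_\omega$ costs one query, and the $g_\omega$ cost none. Writing a time integration as a matrix equation is a known device \cite{Pal}, and scaled roots of unity are used in parallel-in-time methods \cite{ParaDiag}.

\begin{prop}\label{prop:id}
We have
\begin{equation}\label{eq:Z}
Y=(I-T^\tau)Z,\qquad Z=\frac1\tau\sum_{\omega\in\Omega}p_\omega g_\omega^*.
\end{equation}
For $S\subset\Omega$ and $r\ge0$, the matrix $G_S=\sum_{\omega\in S}p_\omega g_\omega^*$ satisfies
\begin{equation}\label{eq:GS}
\sigma_{2r+1}(G_S)\le2N|S|\,\sigma_{r+1}(X).
\end{equation}
\end{prop}
\begin{proof}
We have $(I-T^\tau)p_\omega=\sum_{t<\tau}\omega^tT^tb$ and $g_\omega^*=\sum_{t<\tau}\bar\omega^tgJ^t$. The average of their product over $\Omega$ is $\sum_{t<\tau}T^tbgJ^t=Y$. Next, \eqref{eq:Y} can be written as $bg=Y(I-\bar\omega J)+\bar\omega(I-\omega T)YJ$, so that
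\[
p_\omega g_\omega^*=(I-\omega T)^{-1}Y+\bar\omega YJ(I-\bar\omega J)^{-1}.
\]
Thus $G_S=M_1Y+YM_2$ with $\|M_1\|,\|M_2\|\le N|S|$. Replacing $Y$ by its best approximation of rank $r$ gives \eqref{eq:GS}.
\end{proof}

For a matrix $P$ let $\vol P=\det(P^*P)^{1/2}$.

\begin{mylemma}\label{lem:vol}
Let $S\subset\Omega$ have $k+1\ge2$ elements, and let $P=[p_\omega]_{\omega\in S}$ have independent columns. If $a$ is the distance of any one column from the span of the others, then $\sigma_{k+1}(P)\ge(k+1)^{-1/2}N^{-2k}a$. The same holds for the vectors $g_\omega$.
\end{mylemma}
\begin{proof}
Let $E=\prod_{\omega\in S}(I-\omega T)^{-1}[b,Tb,\dots,T^{k-1}b]$. Deleting column $\zeta$ from $P$ leaves $P_\zeta=(I-\zeta T)EL_\zeta$, where column $\omega$ of $L_\zeta$ holds the coefficients of $\prod_{\omega'\in S\setminus\{\zeta,\omega\}}(1-\omega'z)$. Evaluating these polynomials at the points $\bar\omega$ shows that $|\det L_\zeta|$ is the product of $|\omega-\omega'|$ over the unordered pairs in $S\setminus\{\zeta\}$. This equals a number independent of $\zeta$ divided by $\prod_{\omega\ne\zeta}|\omega-\zeta|$, and $4/\tau\le|\omega-\zeta|\le2$. By \eqref{eq:cond}, any two of the volumes $\vol P_\zeta$ have ratio at most $(\nu N\tau/2)^k\le N^{2k}$.

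The distance of column $\zeta$ from the span of the others is $\vol P/\vol P_\zeta$, so all these distances are at least $N^{-2k}a$. Their reciprocals are the norms of the rows of the pseudoinverse of $P$, which proves the claim. Only \eqref{eq:cond} was used, so the proof applies to $g_\omega$ as well.
\end{proof}

\section{Lower bounds for the final state}\label{sec:lower}

In this section we start from the situation of Lemma~\ref{lem:cons}. Let $\Pi$ be the orthogonal projector onto
\[
\cV=V+A^*W,\qquad\dim\cV\le k,
\]
and let $\Pi^\perp=I-\Pi$. We show that the whole trajectory lies close to $\cV$. The reason is that a consistent matrix can store whatever leaves $\cV$ until the final time.

\subsection{A bound with logarithmic loss}

Assume that $n\ge(\tau+3)^2$. Since $d(\delta)\le\tau$, only the case $k\le\tau$ is of interest. For $0\le c\le1$ the matrix $A_c=A(\Pi+c\Pi^\perp)$ is consistent, and $A_1=A$. Let $x_c(t)$ be its states for the given input, and put $a_c(t)=\Pi^\perp x_c(t)$. We first prove
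\begin{equation}\label{eq:energy}
(1-c^2)\sum_{t=1}^{\tau}\|a_c(t)\|^2\le\eps^2.
\end{equation}

Fix $c$ and let $L=\spn\{a_c(1),\dots,a_c(\tau)\}$. The space $(\cV+L)+A(\cV+L)+W+\spn\{b\}$ has dimension at most $5\tau+1$. Its orthogonal complement therefore contains mutually orthogonal copies $L_1,\dots,L_\tau$ of $L$. Let $\iota_j:L\to L_j$ be unitary. As in the construction of an isometric dilation \cite{SNF}, define
\[
A_\pm v=Av\ \ (v\in\cV),\qquad A_\pm l=cAl\pm\sqrt{1-c^2}\,\iota_1l,\qquad A_\pm\iota_jl=\iota_{j+1}l\ \ (l\in L,\ j<\tau),
\]
and let $A_\pm$ vanish on the orthogonal complement of these spaces. Both matrices are contractions, because $\|A(v+cl)\|^2+(1-c^2)\|l\|^2\le\|v\|^2+\|l\|^2$. They agree with $A$ on $V$. If $x$ has components $v\in\cV$ and $l\in L$, and $w\in W$, then $A^*w\in\cV$ gives $w^*A_\pm x=w^*A(v+cl)=w^*Ax$. So both are consistent. By induction on $t$, their states are
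\[
x_c(t)\pm\sqrt{1-c^2}\sum_{s=1}^{t-1}\iota_{t-s}a_c(s)\qquad(1\le t\le\tau+1).
\]
By Lemma~\ref{lem:cons} the two final states differ by at most $2\eps$. This is \eqref{eq:energy}.

For $c=0$, the estimate \eqref{eq:energy} gives $\dist(x_0(t),\cV)\le\eps$. It says nothing for $c=1$, so we integrate in $c$. The derivative $e(t)=\partial_cx_c(t)$ satisfies $e(1)=0$ and
\[
e(t+1)=A\bigl(\Pi e(t)+c\Pi^\perp e(t)+a_c(t)\bigr).
\]
For $c<1$, the Cauchy--Schwarz inequality gives $\|cy+a\|^2\le\|y\|^2+\|a\|^2/(1-c^2)$. Hence
\[
\|e(t+1)\|^2\le\|e(t)\|^2+\frac{\|a_c(t)\|^2}{1-c^2},\qquad\text{and also}\qquad\|e(t+1)\|\le\|e(t)\|+\|a_c(t)\|.
\]
Together with \eqref{eq:energy}, this yields $\|e(t)\|\le\eps\min\{(1-c^2)^{-1},\sqrt\tau(1-c^2)^{-1/2}\}$. We substitute $c=\cos\varphi$ and split the integral at $\varphi=\tau^{-1/2}$ to get
\[
\|x(t)-x_0(t)\|\le\eps\int_0^{\pi/2}\min\Bigl\{\frac1{\sin\varphi},\sqrt\tau\Bigr\}\,d\varphi\le\eps\bigl(1+\ln(2\sqrt\tau)\bigr).
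\]
Thus $\dist(x(t),\cV)\le(3+\frac12\ln\tau)\eps$ for $1\le t\le\tau$. We have proved the following result.

\begin{theo}\label{th:lowlog}
Let $\|A\|\le1$ and $n\ge(\tau+3)^2$. For every $b$, every input and every $\eps>0$,
\[
q_1(\eps)\ge d\bigl((3+\tfrac12\ln\tau)\eps\bigr).
\]
\end{theo}

\subsection{Systems of any order and unstable systems}

One spare direction is enough if a polynomial loss is acceptable.

\begin{theo}\label{th:lowpoly}
Let $\kappa\ge1$ and $N=2\kappa\tau$. Assume that $\|A\|\le1$, or that $A\in\cM(\kappa_0)$ with $\kappa\ge3\kappa_0^2\sqrt\tau$. For every $b$, every input and every $\eps>0$,
\[
q_\kappa(\eps)\ge\min\Bigl\{r(N^2\eps),\ \frac{n-1}3\Bigr\}.
\]
\end{theo}
\begin{proof}
Let $k=q_\kappa(\eps)<(n-1)/3$, and assume first that $\|A\|\le1$. Since $\cM(1)\subset\cM(\kappa)$, Lemma~\ref{lem:cons} applies. The trajectory $X_0$ of $A_0=A\Pi$ lies in $E=\cV+A\cV+W+\spn\{b\}$. As $\dim E\le3k+1<n$, there is a unit vector $z\perp E$. For a unit vector $w\in E\cap\cV^\perp$, $|\lambda|=1$ and $c=(1-1/\tau)^{1/2}$, the matrices
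\[
A\Pi+\lambda c\,zz^*\pm\tau^{-1/2}zw^*
\]
are consistent contractions. Their final states are $x_0(\tau+1)\pm\zeta z$, where
\[
\zeta=\tau^{-1/2}\sum_{t=1}^\tau(\lambda c)^{\tau-t}w^*x_0(t).
\]
Hence $|\zeta|\le\eps$. Averaging $|\zeta|^2$ over $\lambda$ and using $c^{2(\tau-1)}\ge\frac14$ gives $\|w^*X_0\|\le2\sqrt\tau\eps$. Since $w$ was arbitrary, $\|\Pi^\perp X_0\|\le2\sqrt\tau\eps$. Now $X-X_0=\sum_{j=1}^{\tau-1}A^j\Pi^\perp X_0J^j$, and therefore
\begin{equation}\label{eq:poly}
\sigma_{k+1}(X)\le\|\Pi^\perp X\|\le2\tau^{3/2}\eps\le N^2\eps.
\end{equation}

In the second case, form $R$, $T$ and $Y$ as in Section~\ref{sec:res}, with $\kappa_0$ in place of $\kappa$. The matrix $Q=\sum_{t\ge0}(T^*)^tT^t$ satisfies $I\preceq Q\preceq2\kappa_0^2\tau I$ and $T^*QT\preceq Q$. Keep $Q$ fixed. For any contraction $B$, the matrix $A'=RQ^{-1/2}BQ^{1/2}$ has $\|(A')^t\|\le2\kappa_0^2\sqrt{2\tau}\le\kappa$ for $t\le\tau$, and a query to $A'$ is one query to $B$. If $x'(t)$ are the states of $A'$, then $R^{1-t}Q^{1/2}x'(t)$ are the states of $B$ for the data $Q^{1/2}b$ and $R^{-t}u(t)$. Our method thus gives a method for these data that is $\sqrt\tau\eps$-certified on $\cM(1)$. We apply \eqref{eq:poly} to the contraction $B=Q^{1/2}TQ^{-1/2}$, whose trajectory is $Q^{1/2}Y$. This gives $\sigma_{k+1}(Y)\le2\tau^2\eps$, so $\sigma_{k+1}(X)\le4\kappa_0\tau^2\eps\le N^2\eps$.
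\end{proof}

\subsection{Two examples}

Take the impulse input, $b=e_1$ and $n\ge(\tau+3)^2$. Let $Ae_t=e_{t+1}$ for $t<\tau$ and $Ae_t=0$ otherwise. The columns of $X$ are orthonormal, so $d(\frac12)\ge3\tau/4$. Although $A^\tau b=0$, certifying this to accuracy $1/(6+\ln\tau)$ takes at least $3\tau/4$ queries, whatever the shifts.

Next, let $A$ be unitary with eigenvalues all around the circle, and let $b$ be within $\delta$ of the span of $s$ eigenvectors. Then $d(\delta)\le s$ for the impulse input, although the numerical range almost fills the disc. Theorem~\ref{th:adi} below exploits this without knowing which eigenvalues matter.

\begin{remark}
The lower bounds do not apply to methods that rely on more structure, such as symmetry of $A$. Nor do they apply to randomized methods that are allowed to err on some runs. A tailored method of that kind could test its guess of $A$ with one random product.
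\end{remark}

\section{Computational aspects}\label{sec:comp}

\subsection{A rational Krylov method}

Let $A\in\cM(\kappa)$. We use the notation of Section~\ref{sec:res}. By \eqref{eq:Z}, solves with the matrices $I-\omega T$ give access to $Z$ rather than to $Y$. These two matrices have the same row space. The method first approximates this row space and then projects \eqref{eq:Y} onto it.

\paragraph{Shift parameter selection}
Suppose that $\omega_1,\dots,\omega_k\in\Omega$ have been chosen. Let $\cP_k$ and $\cG_k$ be the spans of the corresponding vectors $p_\omega$ and $g_\omega$, and put
\[
\rho_k(\omega)=\min_{v\in\cP_k}\|b-(I-\omega T)v\|,\qquad
\mu_k=\max_{\omega\in\Omega}\rho_k(\omega)\dist(g_\omega,\cG_k).
\]
No further queries are needed for this, because $T$ is known on $\cP_k$. The next shift $\omega_{k+1}$ is a maximizer. The numbers $\mu_k$ do not increase, and no shift is repeated while $\mu_k>0$. If $\hat p_\omega$ attains the minimum in $\rho_k(\omega)$, then \eqref{eq:cond} gives
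\begin{equation}\label{eq:surr}
\rho_k(\omega)/\nu\le\dist(p_\omega,\cP_k)\le\|p_\omega-\hat p_\omega\|\le N\rho_k(\omega).
\end{equation}
For the impulse, the $g_\omega$ are orthogonal with norm $\sqrt\tau$, and the rule picks the largest residual. This is the principle of \cite{DLZ,DS}, which \cite{PK} adapts to a discretized unit circle. We use minimal residuals and exactly $\tau$ points on the circle of radius $R$. Products of two residuals also drive the greedy selection in \cite{FAB}.

\paragraph{The projected problem}
Let $U$ have orthonormal columns in $\C^\tau$. By a Schur decomposition, we can choose them within their span so that $M=U^*JU$ is upper triangular. The equation
\begin{equation}\label{eq:H}
H-THM=bgU
\end{equation}
then costs one query per column, since $(I-M_{jj}T)H_j=b(gU)_j+\sum_{i<j}M_{ij}TH_i$. This link between projected Sylvester equations and rational Krylov spaces is well known, see e.g.\ \cite{BB}. By \eqref{eq:Y}, the difference $E=YU-H$ solves $E-TEM=TY(I-UU^*)JU$. Since $\|M\|\le1$ and $\sum_{t\ge1}\|T^t\|\le N-1$, the Neumann series gives $\|E\|\le(N-1)\|Y(I-UU^*)\|$. Hence
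\begin{equation}\label{eq:cea}
\|Y-HU^*\|\le N\|Y(I-UU^*)\|.
\end{equation}

\medskip\noindent\textbf{Algorithm 1.} Given $b,u,\tau,\kappa,\eps$, put $\eps'=\eps/N^4$.
\begin{enumerate}
\item Select shifts as above until $\mu_K\le\eps'$.
\item Form $\hat Z=\frac1\tau\sum_{\omega\in\Omega}\hat p_\omega g_\omega^*$ with the minimizers $\hat p_\omega\in\cP_K$.
\item For the impulse, let $U$ span the right singular vectors of $\hat Z$ whose singular values exceed $2N\eps'$. For any other input, let $U$ span $\cG_K+\operatorname{range}\hat Z^*$.
\item Solve \eqref{eq:H}. Return $\hat X=HU^*D$ and $\hat x=A\hat Xe_\tau+bu(\tau)$.
\end{enumerate}
Forming $\hat x$ needs no further query, because $AH$ is known.

\subsection{The number of solves}

\begin{theo}\label{th:up}
For every $A\in\cM(\kappa)$, every $b$ and every input, Algorithm~1 terminates with $\|X-\hat X\|\le\eps$ and $\|x(\tau+1)-\hat x\|\le\eps$. Let $N=2\kappa\tau$.
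\begin{enumerate}
\item[(a)] For the impulse, it uses at most $3\,r(\eps/N^8)$ queries.
\item[(b)] For any input, let $r=r(\eps/N^{10})$. It uses no query if $r=0$, and otherwise at most
\[
12\,r\,(5+\log_2\ell)\ \text{ queries},\qquad\ell=\min\Bigl\{r,\ 1+\frac{\ln^+(\|X\|/\eps)}{\ln N}\Bigr\},
\]
where $\ln^+=\max\{\ln,0\}$.
\end{enumerate}
\end{theo}

The proof compares products of pivots with singular values. This technique comes from the analysis of greedy algorithms \cite{DPW} and pivoted factorizations \cite{Gil}.

\begin{proof}
\emph{Accuracy.} Step~1 ends after at most $\tau$ queries. For an input other than the impulse, $\hat Z(I-UU^*)=0$ and $\|g_\omega^*(I-UU^*)\|\le\dist(g_\omega,\cG_K)$. So \eqref{eq:surr} gives $\|Z(I-UU^*)\|\le N\eps'$. For the impulse, $\mu_K=\sqrt\tau\max_\omega\rho_K(\omega)$. Hence $\|Z-\hat Z\|\le N\eps'$ and $\|Z(I-UU^*)\|\le3N\eps'$. In both cases, \eqref{eq:Z} and \eqref{eq:cea} yield $\|X-\hat X\|\le\frac92\nu N^2\eps'$. The error of $\hat x$ is at most $\kappa$ times this bound, and $\frac92\kappa\nu N^2\eps'=9\eps/(4\tau^2)\le\eps$.

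\emph{Proof of (a).} Let $\delta=\eps/N^8$, $r=r(\delta)$ and $\rho_k=\max_\omega\rho_k(\omega)$. By \eqref{eq:Z} and the orthogonality of the $g_\omega$,
\[
\sigma_{r+1}\bigl([p_\omega]_{\omega\in\Omega}\bigr)=\sqrt\tau\,\sigma_{r+1}(Z)\le2\sqrt\tau\,\delta.
\]
Suppose that $K>2r$, and let $P=[p_{\omega_1},\dots,p_{\omega_{2r+1}}]$. By \eqref{eq:surr}, $\vol P\ge\prod_{i=1}^{2r+1}(\rho_{i-1}/\nu)$. Every column of $P$ is within $N\rho_{i-1}$ of $\cP_{i-1}$, so $\sigma_i(P)\le\sqrt\tau N\rho_{i-1}$. We use this bound for $i\le r$, and $\sigma_i(P)\le2\sqrt\tau\delta$ for $i>r$. The factors $\rho_0,\dots,\rho_{r-1}$ cancel, leaving
\[
(\rho_{2r}/\nu)^{r+1}\le(\nu\sqrt\tau N)^r(2\sqrt\tau\,\delta)^{r+1}.
\]
Thus $\mu_{2r}=\sqrt\tau\rho_{2r}\le2\nu^2\tau^{3/2}N\delta\le2N^3\delta\le\eps'$, a contradiction. So $K\le2r$. Moreover $\sigma_{r+1}(\hat Z)\le2\delta+N\eps'\le2N\eps'$, so $U$ has at most $r$ columns.

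\emph{Proof of (b).} For the impulse, (b) follows from (a). For other inputs, $U$ has at most $2K$ columns, so the algorithm uses at most $3K$ queries. By \eqref{eq:surr} and \eqref{eq:GS} with one shift, $\mu_0\le2N^2\|X\|$. This settles the case $r=0$.

Let $r\ge1$, $\eta=2\eps/N^9$ and $\theta=N^3\eta$. By \eqref{eq:GS}, $\sigma_{2r+1}(G_S)\le\tau\eta$ for all $S\subset\Omega$. Put $j=\lceil\log_2(8\ell)\rceil$ and suppose that $K>2r+4rj$. By \eqref{eq:surr}, the pivots
\[
\pi_i=\dist(p_{\omega_i},\cP_{i-1})\dist(g_{\omega_i},\cG_{i-1})
\]
satisfy $\pi_i\ge\mu_{i-1}/\nu>0$ for $i\le K$.

First take $S=\{\omega_1,\dots,\omega_{2r+1}\}$. Applying Lemma~\ref{lem:vol} to both factors of $G_S$ gives $\sigma_{2r+1}(G_S)\ge\tau^{-1}N^{-8r}\pi_{2r+1}$. Hence $\mu_{2r}\le\nu\tau^2N^{8r}\eta\le N^{8r}\theta$. We also have $\mu_{2r}\le\mu_0\le N^8(\|X\|/\eps)\theta$. Together,
\begin{equation}\label{eq:start}
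\mu_{2r}\le N^{8\ell}\theta.
\end{equation}

Next take $S=\{\omega_{k+1},\dots,\omega_{k+4r}\}$ with $k+4r\le K$. Let $G$ be $G_S$ multiplied on the left and right by the orthogonal projectors onto $\cP_k^\perp$ and $\cG_k^\perp$. The product of its first $4r$ singular values is the product of the volumes of its two factors, which is $\pi_{k+1}\cdots\pi_{k+4r}$. By \eqref{eq:surr}, $\|G\|\le\tau N\mu_k$, and $\sigma_{2r+1}(G)\le\tau\eta$. Therefore
\[
(\mu_{k+4r}/\nu)^{4r}\le(\tau N\mu_k)^{2r}(\tau\eta)^{2r},\qquad\text{that is,}\qquad\mu_{k+4r}/\theta\le(\mu_k/\theta)^{1/2}.
\]
Starting from \eqref{eq:start} and using this $j$ times gives $\mu_{2r+4rj}\le N\theta\le\eps'$, a contradiction. So $3K\le6r+12rj\le12r(5+\log_2\ell)$.
\end{proof}

Theorems~\ref{th:lowpoly} and~\ref{th:up} combine into a comparison with every competing method.

\begin{coro}{\bf (comparison on each instance)}
Let $A$ and $\kappa$ be as in Theorem~\ref{th:lowpoly}. Suppose that some method is $(\eps/N^{12})$-certified on $\cM(\kappa)$ and returns a vector after $k$ queries, where $1\le k<(n-1)/3$. Then Algorithm~1 computes the final state and the whole trajectory to accuracy $\eps$ with at most $12k(5+\log_2k)$ queries. For $A^\tau b$ it uses at most $3k$.
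\end{coro}

\begin{remark}
For a system with an input matrix $B\in\C^{n\times m}$, apply part (a) to each column of $B$. This gives $A^\tau B$ and the factor $[B,\dots,A^{\tau-1}B]$ of $P_\tau$, both in low-rank form and to accuracy $\sqrt m\,\eps$. It takes at most $3mr$ solves, where $r$ is the number of eigenvalues of $P_\tau$ above $(\eps/N^8)^2$. The observability Gramian is treated in the same way. These are the quantities needed in \cite{PK}.
\end{remark}

\subsection{An ADI iteration with logarithmic loss}

The factor $N^8$ matters when the singular values of $X$ decay slowly. We now remove it for powers of contractions. Let $\|A\|\le1$ and $T=2^{-1/\tau}A$. In this subsection, $c$ and $C$ denote positive absolute constants.

An ADI step with parameter $|\alpha|<1$ replaces a residual vector $w$ by $w_+=(T-\bar\alpha I)(I-\alpha T)^{-1}w$, cf.\ \cite{BK}. It costs one query. Put
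\[
\Delta=(I-T^*T)^{1/2},\qquad\Phi_w(z)=\Delta(I-zT)^{-1}w.
\]
By telescoping, $\Phi_w$ has norm $\|w\|$ in the Hardy space $H^2$ of $\C^n$-valued functions on the disc. Multiplying out shows that
\[
\Phi_w(z)=\frac{1-|\alpha|^2}{1-\bar\alpha z}\Phi_w(\alpha)+\frac{z-\alpha}{1-\bar\alpha z}\Phi_{w_+}(z).
\]
The first term is orthogonal to all functions that vanish at $\alpha$. Suppose that several steps lead from $w$ to $w'$, and let $\Theta$ be the Blaschke product whose zeros are their parameters. By induction,
\begin{equation}\label{eq:drop}
\Phi_w=G+\Theta\Phi_{w'},\qquad\|w\|^2=\|G\|_{H^2}^2+\|w'\|^2.
\end{equation}

We take the parameters from a dyadic family. Let $j_*=\lceil\log_2\tau\rceil$, let $M_0\ge7$ be an integer, and put
\[
\Lambda_j=\{(1-2^{-j})\omega:\ \omega^{M_02^j}=1\},\qquad\Lambda=\Lambda_1\cup\dots\cup\Lambda_{j_*}.
\]
For $\alpha\in\Lambda_j$ and $G\in H^2$ define
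\[
\Gamma_\alpha=2^{-j}(I-\alpha T)^{-1},\qquad\lambda_\alpha(G)=2^{-5j/2}\cdot\tfrac12(z^2G)''(\alpha).
\]
Then $\lambda_\alpha(\Phi_w)=2^{-j/2}\Phi_{\Gamma_\alpha^2w}(\alpha)$. Since $(1-|\alpha|^2)\|G(\alpha)\|^2\le\|G\|_{H^2}^2$, it follows that
\begin{equation}\label{eq:coef}
\|\lambda_\alpha(\Phi_w)\|\le\|\Gamma_\alpha^2w\|.
\end{equation}
The next lemma is a sampling inequality of a familiar type, cf.\ \cite{CR}.

\begin{mylemma}\label{lem:frame}
If $M_0$ is a sufficiently large absolute constant, then the following hold.
\begin{enumerate}
\item[(a)] $\sum_{\alpha\in\Lambda}\|\lambda_\alpha(G)\|^2\le C\|G\|_{H^2}^2$ for all $G$, and $\sum_{\alpha\in\Lambda}\|\lambda_\alpha(\Phi_w)\|^2\ge c\|w\|^2$ for all $w$.
\item[(b)] $\sum_{\alpha\in\Lambda_j}\|E\Gamma_\alpha^iw\|^2\le C\sup_t\|ET^tw\|^2$ for $i\in\{1,2\}$, every $j$, every $w$ and every matrix $E$. The same holds with $\Gamma_\alpha^*$ and $T^*$.
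\end{enumerate}
\end{mylemma}
\begin{proof}
Fix $j$, and put $M=M_02^j$ and $\xi=2^{-j}(t+1)$. For a summable sequence of vectors $v_t$, Parseval's identity reads
\begin{equation}\label{eq:pars}
\sum_{\omega^M=1}\Bigl\|\sum_t\omega^tv_t\Bigr\|^2=M\sum_{s=0}^{M-1}\Bigl\|\sum_{t\equiv s\ (\mathrm{mod}\ M)}v_t\Bigr\|^2.
\end{equation}
We have $\Gamma_\alpha^i=\sum_ta_t\omega^tT^t$ with $0\le a_t\le2^{1-j}\xi^{i-1}e^{-\xi}$. The sum of the $a_t$ over a residue class is at most $C2^{-j}$. Once $M_0$ is fixed, this proves (b).

For (a), let $G=\sum_tG_tz^t$ and $\psi_{j,t}=4^{-j}\binom{t+2}2(1-2^{-j})^t\le2\xi^2e^{-\xi}$. By \eqref{eq:pars},
\begin{equation}\label{eq:alias}
\frac1{M_0}\sum_{\alpha\in\Lambda}\|\lambda_\alpha(G)\|^2=\sum_j\sum_s\Bigl\|\sum_{t\equiv s}\psi_{j,t}G_t\Bigr\|^2.
\end{equation}
The sums $\sum_j\psi_{j,t}$ and $\sum_{t\equiv s}\psi_{j,t}$ are bounded independently of $M_0$. The Cauchy--Schwarz inequality gives the upper bound.

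For the lower bound, split each inner sum in \eqref{eq:alias} into the term $t=s$ and the terms $t\ge M$. The sums $\sum_{t\equiv s,\,t\ge M}\psi_{j,t}$ tend to zero uniformly as $M_0\to\infty$. So the terms $t\ge M$ alone would give a right-hand side of size $o(1)\|G\|_{H^2}^2$. For each $t<\tau$ there is $1\le j\le j_*$ with $t+1\le2^j\le2(t+1)$, and then $\psi_{j,t}\ge1/32$. So the terms $t=s$ alone give at least $32^{-2}\sum_{t<\tau}\|G_t\|^2$. For $G=\Phi_w$, the last sum is $\|w\|^2-\|T^\tau w\|^2\ge\frac34\|w\|^2$. The triangle inequality completes the proof.
\end{proof}

\begin{theo}\label{th:adi}
There are absolute constants $c,C>0$ with the following property. For the impulse input, $\|b\|=1$ and $0<\eps\le\frac12$, there is a method that computes $A^\tau b$ to accuracy $\eps$ for every contraction $A$, using at most
\[
C\,d\bigl(c\,\eps/\sqrt{\ln\tau}\bigr)\ln^4(\tau/\eps)
\]
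queries.
\end{theo}
\begin{proof}
\emph{A sweep.} Given the current residual $w$ and an integer $m\ge1$, call $\alpha\in\Lambda$ \emph{heavy} if $\|\Gamma_\alpha w\|^2>\|w\|^2/m$, and \emph{light} otherwise. A sweep finds all heavy parameters and then makes three ADI steps with each.

We find them by a tree search, like the search for large Fourier coefficients in \cite{KM}. Number the points of each $\Lambda_j$ by angle, starting from $0$. Let point $\lfloor l/2\rfloor$ of $\Lambda_{j}$ be the parent of point $l$ of $\Lambda_{j+1}$. If $\alpha'\in\Lambda_i$ is an ancestor of $\alpha\in\Lambda_j$, then $|\alpha-\alpha'|\le2^{1-i}$, because $M_0\ge7$. Since $\|\Gamma_\alpha\|\le1$ and
\[
\Gamma_\alpha=\bigl(2^{i-j}I+2^i(\alpha-\alpha')T\Gamma_\alpha\bigr)\Gamma_{\alpha'},
\]
we get $\|\Gamma_\alpha w\|\le3\|\Gamma_{\alpha'}w\|$. It therefore suffices to query $\Lambda_1$ and the children of each queried node with $\|\Gamma_\alpha w\|^2>\|w\|^2/(9m)$. By Lemma~\ref{lem:frame}(b), each level has at most $Cm$ such nodes. A sweep costs at most $Cj_*m$ queries.

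\emph{Progress.} Let $\delta=c_1\eps/\sqrt{j_*}$, where $c_1\le1$ is a small absolute constant, and let the subspace $V_0$ attain $d(\delta)\ge1$. Since $\|T^\tau\|\le\frac12$, all vectors $T^tb$, $t\ge0$, are within $\delta$ of the sum of the spaces $T^{i\tau}V_0$ with $0\le i<\lceil\log_2(1/\delta)\rceil$. This sum has dimension at most $d'=d(\delta)\lceil\log_2(1/\delta)\rceil$. Any residual $w$ reached from $b$ is its image under a contraction that commutes with $T$. So all $T^tw$ are within $\delta$ of a subspace $V_1$ of dimension at most $d'$.

Fix $j$, and let $P$ have the columns $\Gamma_\alpha^2w$ for the light $\alpha\in\Lambda_j$. For a unit vector $v$, Lemma~\ref{lem:frame}(b) gives
\[
\|v^*P\|^2\le\sum_{\alpha\text{ light}}\|\Gamma_\alpha^*v\|^2\|\Gamma_\alpha w\|^2\le C\|w\|^2/m.
\]
The projection of $P$ onto $V_1$ thus has squared Frobenius norm at most $Cd'\|w\|^2/m$. By the same lemma, the projection onto $V_1^\perp$ has squared Frobenius norm at most $C\delta^2$. Using \eqref{eq:coef} and summing over $j$, we obtain
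\[
\sum_{\alpha\in\Lambda\text{ light}}\|\lambda_\alpha(\Phi_w)\|^2\le Cj_*\bigl(d'\|w\|^2/m+\delta^2\bigr).
\]
Suppose that $\|w\|>\eps/4$ and $m\ge C_1j_*d'$. If $c_1$ is small and $C_1$ is large, the right-hand side is at most half the lower bound in Lemma~\ref{lem:frame}(a). The heavy parameters then contribute at least $c\|w\|^2$. At each of them, $\Theta$ in \eqref{eq:drop} has a triple zero, so $\lambda_\alpha(\Phi_w)=\lambda_\alpha(G)$. The upper bound in Lemma~\ref{lem:frame}(a) gives $\|G\|_{H^2}^2\ge c_2\|w\|^2$ with an absolute constant $c_2>0$. Hence the sweep achieves
\begin{equation}\label{eq:prog}
\|w'\|^2\le(1-c_2)\|w\|^2.
\end{equation}

\emph{The iteration.} Start with $w=b$ and $m=1$. Repeat sweeps until $\|w\|\le\eps/4$, and double $m$ whenever \eqref{eq:prog} fails. The residual norm never increases, and $m\le2C_1j_*d'$ throughout. At most $C\ln(1/\eps)$ sweeps succeed, and the cost bounds of the others form a geometric series. The total cost is at most $Cj_*^2d'\ln(1/\eps)\le C\,d(\delta)\ln^4(\tau/\eps)$.

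\emph{The final state.} After $k$ ADI steps in all, $w=\widetilde\Theta(T)b$ for a Blaschke product $\widetilde\Theta$ of degree $k$. We use two classical facts. First, any analytic function bounded by $1$ on the disc can be interpolated at $k$ points of the disc, counted with multiplicity, by a rational function of degree at most $k$ that is also bounded by $1$ there. This is the Schur--Nevanlinna algorithm \cite{Gar}. Second, $\|h(T)\|\le\sup_{|z|<1}|h(z)|$ for every contraction $T$ and every rational $h$ bounded on the disc. This is von Neumann's inequality \cite{SNF}.

The first fact gives $z^\tau-\phi=h\widetilde\Theta$ with $\deg\phi\le k$ and $|h|\le2$ on the disc. The second gives $\|A^\tau b-2\phi(T)b\|=2\|h(T)w\|\le\eps$. Finally, $\phi$ is a product of at most $k$ factors of degree one without poles in the closed disc, so $\phi(T)b$ costs at most $k$ more queries.
\end{proof}

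\section{The trade-off between accuracy and number of solves}\label{sec:trade}

Theorem~\ref{th:up}(a) loses a constant factor in the number of solves and a power of $\tau$ in the tolerance. Theorem~\ref{th:adi} loses logarithms in both. The next result shows that a constant factor $k$ in the number of solves always forces a power of $\tau$ in the tolerance.

\begin{prop}\label{prop:trade}
Let $k\ge1$, $n\ge4k+2$, $\|b\|=1$, and let the input be the impulse. Put $\delta=\tau^{-1/(3\cdot2^k)}$, where $\tau$ is sufficiently large in terms of $k$. For every method that is $\frac12$-certified on $\cM(1)$, there is a unitary $A$ for which the method returns no vector within $k$ queries, although $q_1(3k\delta)\le1$ and $d(3k\delta)\le1$.
\end{prop}
\begin{proof}
It suffices to defeat the method with a unitary matrix that has an eigenpair $(\lambda,w)$ with $\|w-b\|\le3k\delta$. The trajectory is then within $3k\delta$ of $\spn\{w\}$. A tailored method checks $Aw=\lambda w$ with one query and returns $\lambda^\tau w$. We assume $\delta\le1/128$ and $(3k+2)\delta<\frac14$.

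We answer the queries one at a time. After $j$ queries, $A$ is defined and isometric on a space $V$ of dimension at most $j$. We maintain $|\lambda|=1$ and a vector $w$ with $\|w-b\|\le3j\delta$ such that
\begin{equation}\label{eq:inv}
w\perp(A-\lambda I)V,\qquad\|(A-\lambda I)v\|\ge s\|v\|\quad(v\in V),
\end{equation}
where $s=s_j=\delta^{3(2^j-1)}$. Initially $V=\{0\}$, $w=b$ and $\lambda=1$. The first condition says that $Aw=\lambda w$ defines an isometric extension.

We may always \emph{move} $\lambda$ along the circle to a point $\lambda'$ with $|\lambda'-\lambda|\le\delta s$. Indeed, $\|(A-\lambda'I)v\|\ge(1-\delta)s\|v\|$, and hence $|w^*(A-\lambda'I)v|\le2\delta\|(A-\lambda'I)v\|$. Projecting $w$ onto $((A-\lambda'I)V)^\perp$ changes it by at most $2\delta$ and restores \eqref{eq:inv} with $s/2$.

For unitary matrices, a query to $A^*$ is a query to $A$ with $\alpha$ and $\beta$ exchanged. So let the next system be $(\alpha I+\beta A)v=y$ with $|\alpha|^2+|\beta|^2=1$. Move $\lambda$ so that $|\alpha+\beta\lambda|\ge\gamma:=\delta s/4$. This holds already if $|\beta|<\frac12$. Otherwise it holds at one of any two points at distance $\delta s$.

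Let $E=V+AV+\spn\{w,y\}$ and choose a unit vector $z\perp E$. Put
\[
w'=w+\delta z,\qquad E'=E+\spn\{z\},\qquad V'=V+\spn\{w'\}.
\]
Since $\dim E'\le2k+1$, we can extend $A$ to a unitary $U$ with $Uw'=\lambda w'$ that maps $E'\cap(V')^\perp$ into $(E')^\perp$. If $\alpha I+\beta U$ is singular, the method breaks down on $U$ and we are done. Otherwise we answer according to $U$, add the solution to $V$ to obtain $V_+$, and keep only the restriction of $U$ to $V_+$. The first condition in \eqref{eq:inv} holds for $w'$, because $w'$ is an eigenvector of the unitary matrix $U$.

To check the second, let $v\in V_+$ and $e=\|(U-\lambda I)v\|$. We have $(\alpha I+\beta U)v\in E$, and
\[
(\alpha+\beta\lambda)v=(\alpha I+\beta U)v-\beta(U-\lambda I)v,\qquad
(\alpha+\beta\lambda)Uv=\lambda(\alpha I+\beta U)v+\alpha(U-\lambda I)v.
\]
So $v$ and $Uv$ are both within $e/\gamma$ of $E$. Write $v=v_0+aw'+v_1+v_2$ with $v_0\in V$, $v_1\in E'\cap(V')^\perp$ and $v_2\perp E'$. Then $\|v_2\|\le e/\gamma$. The component of $Uv$ in $(E')^\perp$ gives $\|v_1\|\le2e/\gamma$, and the component of $v$ along $z$ gives $|a|\delta\le3e/\gamma$. Hence $\|v-v_0\|\le6e/(\gamma\delta)$. Since $\frac s2\|v_0\|\le e+2\|v-v_0\|$, we conclude that
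\[
\|v\|\le\frac{32e}{s\gamma\delta}=\frac{128e}{\delta^2s^2}\le\frac e{s_{j+1}}.
\]

Let $U$ be the last unitary matrix constructed within $k$ queries, or $U=I$ if there was none. On $U$, the method either breaks down or receives exactly these answers. Suppose that it returns a vector within $k$ queries. Since $\pi/\tau\le\delta s_k$, we can move $\lambda$ to a point $\lambda'$ with $(\lambda')^\tau=-\lambda^\tau$. This gives a consistent unitary $U'$ with an eigenvector for $\lambda'$ within $(3k+2)\delta$ of $b$. Then $\|U^\tau b-(U')^\tau b\|\ge2-4(3k+2)\delta>1$, which contradicts Lemma~\ref{lem:cons}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The first part of this paper showed that a guaranteed approximation of the final state requires a subspace close to the whole trajectory. For contractions of large order, the loss in the tolerance is logarithmic. In particular, a certified method that relies only on $\|A\|\le1$ cannot obtain $A^\tau b$ much more cheaply than a factor of the time-limited Gramian. This supports the joint computation proposed in \cite{PK}.

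The second part gave adaptive shift selections that nearly attain the lower bounds. For matrix powers, the overhead is either a factor of three in the solves and a polynomial factor in the tolerance, or, for contractions, a polylogarithmic factor in both. A constant factor in the solves cannot be combined with a polylogarithmic one in the tolerance.

We do not know whether the factor $\log\ell$ in Theorem~\ref{th:up}(b) is necessary, and the exponents have not been optimized. The analysis counts queries in exact arithmetic. It does not address rounding errors or the reuse of factorizations, and the methods have not been tested numerically.

\end{document}
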